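# The $k$-Cut Problem Is Hard to Approximate Below $5/4$ Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximability of the $k$-cut problem in edge-weighted graphs, with $k$ part of the input. We prove that for every $\varepsilon>0$ there is no polynomial-time $(5/4-\varepsilon)$-approximation, unless 3SAT can be solved in time $2^{O(n^\beta)}$ for every $\beta>0$. The same bound follows for the Steiner $k$-cut problem. The proof establishes a constant-gap form of the Small-Set Expansion Hypothesis under this assumption. For arbitrarily small constants $\delta$, it is hard to distinguish regular graphs having a set of measure $\delta$ with expansion at most $1/3+\varepsilon$ from those in which all such sets have expansion at least $2/3-\varepsilon$.

**Key words.** $k$-cut, Steiner $k$-cut, hardness of approximation, small-set expansion, Grassmann graph

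**AMS subject classifications.** 68Q17, 68W25, 90C27

## 1. Introduction

An instance of the $k$-cut problem consists of an undirected graph with nonnegative edge weights and an integer $k$. We must split the vertices into $k$ nonempty parts while minimizing the weight of the edges between parts. In the Steiner $k$-cut problem some vertices are terminals, and every part must receive one. When there are exactly $k$ terminals, this is the multiway cut problem.

Saran and Vazirani [15] obtained the ratio $2-2/k$ for $k$-cut. Chekuri, Guha, and Naor [7] gave a greedy algorithm with the same ratio for the Steiner version, together with an LP rounding algorithm. They hoped to improve on the factor 2, as had been done for multiway cut. They closed by asking whether this is possible and whether $k$-cut is APX-hard.

Multiway cut is now fairly well understood. It has a $1.2787$-approximation [4], and it is hard to approximate below $1.2325$ under the Unique Games Conjecture [6]; see also [5]. For $k$-cut, Manurangsi [12] showed that the factor 2 is optimal if the Small-Set Expansion Hypothesis of Raghavendra and Steurer [14] holds. That hypothesis is, however, close to the statement being proved. Suppose every vertex has weighted degree 1, and let $w(S)$ be the weight of the edges inside a set $S$. The expansion of $S$ is $\Phi(S)=1-2w(S)/|S|$, and making each vertex of $S$ a separate part costs

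$$|S|-w(S)=\tfrac12\,(1+\Phi(S))\,|S|. \tag{1}$$

The hypothesis asserts that, for small sets, it is hard to distinguish expansion near 0 from expansion near 1.

Several related problems are known to be hard under standard worst-case assumptions. Khot [10] excluded approximation schemes for minimum bisection and densest $k$-subgraph, assuming that NP has no randomized subexponential algorithms. Recent preprints give constant-factor hardness for uniform sparsest cut [13] and for densest $k$-subgraph [8]. These are multiplicative gaps, whereas (1) calls for a large *additive* gap in expansion. We know of no earlier explicit inapproximability factor for $k$-cut under such an assumption.

### 1.1. Results

Our assumption is $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$. That is, for some $\beta>0$, no deterministic algorithm decides 3SAT formulas of size $n$ in time $2^{O(n^\beta)}$. This is the deterministic form of Khot's assumption. It implies $\mathrm P\ne\mathrm{NP}$, and it asks for much less than the Exponential Time Hypothesis.

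Under this assumption, we show that $k$-cut and Steiner $k$-cut have no $(5/4-\varepsilon)$-approximation, even in quasi-polynomial time (Theorem 5.6). We derive this from a gap of $1/3+\varepsilon$ versus $2/3-\varepsilon$ for the expansion of sets of measure $\delta$ (Theorem 5.5). The gap does not shrink as $\delta$ tends to zero. We do not reach the factor 2, and our reduction does not run in polynomial time.

The constants come from the following graph. Take the subspaces of a binary vector space whose dimensions lie in a long interval, and give dimension $j$ total measure proportional to $2^j$. Join each subspace to its hyperplanes. Away from the ends of the interval, a random step decreases the dimension with probability $1/3$ and increases it with probability $2/3$. There are two natural kinds of small sets.

- The subspaces on which a fixed linear functional vanishes form a set of expansion about $\frac23\cdot\frac12=\frac13$.
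- The subspaces containing a fixed vector form a set of expansion about $\frac13\cdot\frac12$ in the interior. However, a constant fraction of this set lies in the largest dimension, where increasing steps are unavailable and count as leaving. Its overall expansion is about $\frac23$.

We will arrange that sets of the first kind exist only when a given formula is satisfiable.

In section 2 we use the theorem of Khot, Minzer, and Safra [11] to show that only linear functionals can improve on the second example. In section 3 we encode satisfiability as a question about linear functionals on a tensor space. That space has too many subspaces to list, so section 4 constructs a small family of them that admits no spurious functionals. The construction iterates the Hadamard sums of low-rank matrices that Golowich [9] used to build Grassmannian expanders. Its inverse theorem is our main technical contribution. Section 5 assembles the reduction.

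All vector spaces are finite and over $\mathbb F=\mathbb F_2$.

## 2. An inequality for subspaces

Let $\mathrm{Gr}_j$ be the set of $j$-dimensional subspaces of $\mathbb F^K$, with uniform measure $\mu$. In the Grassmann graph, two such subspaces are adjacent if their intersection has dimension $j-1$. For $Q\subseteq R$, let $[Q,R]=\{W\in \mathrm{Gr}_j:Q\subseteq W\subseteq R\}$. We use the following result.

**Proposition 2.1** (Khot, Minzer, and Safra [11]). *For every $\alpha\in(0,1)$ there are $\theta_0>0$ and an integer $r$ such that the following holds for all large $j$ and all $K$ large in terms of $j$. If a nonempty set $B\subseteq\mathrm{Gr}_j$ has expansion at most $\alpha$ in the Grassmann graph, then it has density at least $\theta_0$ in some $[Q,R]$ with $\dim Q+\operatorname{codim}R\le r$.*

A *step* from $W\in\mathrm{Gr}_j$ chooses a uniform $L\in\mathrm{Gr}_{j+1}$ containing $W$, and then a uniform hyperplane $W'$ of $L$. Call $B$ *$c$-mobile* if, for every $W\in B$ and every nonzero subspace $Q\subseteq W$, a step from $W$ satisfies

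$$\Pr[\,W'\in B\text{ and }Q\not\subseteq W'\,]\ge c.$$

**Claim 2.2.** *Let $j\ge r+2$ and let $K$ be large. Suppose a $c$-mobile set $B$ has density $\rho>0$ in $[Q,R]$, where $Q\ne0$ and $\dim Q+\operatorname{codim}R\le r$. Then $B$ has density at least $c\rho/2$ in some $[Q',R']$ with $Q'\subsetneq Q$ and $R'\supseteq R$.*

*Proof.* Take a step from a uniform $W\in[Q,R]$, and set $Q'=W'\cap Q$ and $R'=W'+R$. With probability at least $c\rho$ we have $W'\in B$ and $Q'\neq Q$. Hence, for some value of $(Q',R')$ with $Q'\ne Q$, the conditional probability that $W'\in B$ is at least $c\rho$.

Consider the invertible maps that fix $Q$ pointwise, preserve $R$, and act trivially on $\mathbb F^K/R$. They preserve the distribution of $W'$. By extension of bases, they act transitively on

$$\{W'\in\mathrm{Gr}_j:W'\cap Q=Q',\ W'+R=R'\}.$$

The conditional distribution is therefore uniform on this class.

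The class contains at least half of $[Q',R']$. Indeed, a uniform member of $[Q',R']$ meets $Q$ in more than $Q'$ with probability tending to zero as $K$ grows. If $R'\ne R$, then $R$ is a hyperplane of $R'$, and that member lies in $R$ with probability at most $2^{-(j-r)}\le1/4$. $\square$

In the rest of this section, $(L,W)$ is a uniform incident pair in $\mathrm{Gr}_{j+1}\times\mathrm{Gr}_j$.

**Lemma 2.3.** *For every $\eta\in(0,1/2)$ there are $\theta>0$ and $r$ such that the following holds for all large $j$ and all $K$ large in terms of $j$. If $B\subseteq\mathrm{Gr}_j$ has density at most $\theta$ in $[0,R]$ whenever $\operatorname{codim}R\le r$, then every $A\subseteq\mathrm{Gr}_{j+1}$ satisfies*

$$\Pr[L\in A,\ W\in B]\le(\tfrac12+\eta)\mu(A)+\eta\mu(B).$$

*Proof.* Suppose the inequality fails. Replace $A$ and $B$ by subsets that maximize the left side minus the right side. Both subsets are nonempty, and deleting one element cannot increase the difference. Thus each $L\in A$ has at least a $1/2+\eta$ fraction of its hyperplanes in $B$. Likewise, each $W\in B$ has at least an $\eta$ fraction of its $(j+1)$-dimensional superspaces in $A$.

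Fewer than half of the hyperplanes of $L$ contain a given nonzero subspace. Hence $B$ is $\eta^2$-mobile, and in particular its expansion is at most $1-\eta^2$. Apply Proposition 2.1, and then apply Claim 2.2 until $Q=0$. We find an $R$ of codimension at most $r$ such that $B$ has density at least $\theta_0(\eta^2/2)^r$ in $[0,R]$. This is a contradiction if $\theta$ is smaller than that number. $\square$

We need the inequality for functions.

**Theorem 2.4.** *For every $\eta\in(0,1/2)$ there are $\theta>0$, $r$, and $\ell_0$ such that the following holds for $j\ge\ell_0$ and $K$ large in terms of $j$. Suppose $F:\mathrm{Gr}_j\to[0,1]$ has average at most $\theta$ on $[0,R]$ whenever $\operatorname{codim}R\le r$. Then every $H:\mathrm{Gr}_{j+1}\to[0,1]$ satisfies*

$$\mathbb E\,H(L)F(W)\le(\tfrac12+\eta)\,\mathbb EH+\eta\,\mathbb EF.$$

*Proof.* By linearity we may assume that $H$ is an indicator. For $B=\{F\ge\eta/2\}$ we have $F\le 1_B+\eta/2$ and $1_B\le 2F/\eta$. Apply Lemma 2.3 to $B$ with parameter $\eta^2/2$, taking $\theta$ to be $\eta/2$ times the threshold in that lemma. $\square$

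## 3. Encoding satisfiability by rank-one tensors

We now construct a distribution on rank-one tensors. If the formula is satisfiable, some nonzero functional will vanish on it unusually often. It is essential that all factors of the tensor except one are independent and uniform.

The *weight* of a function with values in $\mathbb F$ is the fraction of points at which it equals 1. By induction on $D$, a nonzero function that is affine in each of $D$ vector arguments has weight at least $2^{-D}$. The first lemma uses the difference in weight between matrices of rank one and of higher rank in a tensor code. This idea comes from work on the minimum distance problem [1, 2].

**Lemma 3.1.** *Fix integers $b\ge2$ and $\kappa\ge1$, and let $p=2b\kappa$. From a 3SAT formula of size $n$ we can compute, in polynomial time, a linear space $\mathcal D$ of $p$-linear forms on $(\mathbb F^m)^p$, where $m=O(n^{1/b})$. If the formula is satisfiable, some nonzero member of $\mathcal D$ has weight at most $4^{-\kappa}$. Otherwise, every nonzero member has weight at least $3^{-\kappa}$.*

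*Proof.* Express the formula by quadratic equations over $\mathbb F$ in $n'=O(n)$ variables. Consider symmetric matrices $Y$ indexed by $0,\dots,n'$ with $Y_{ii}=Y_{0i}$. Impose the equations on $Y$ by replacing $1$, $v_i$, and $v_iv_j$ with $Y_{00}$, $Y_{0i}$, and $Y_{ij}$. A solution of rank one has the form $vv^{\mathsf T}$ with $v_0=1$. It therefore exists exactly when the formula is satisfiable.

Embed $\mathbb F^{n'+1}$ linearly into the $b$-linear forms whose arguments have dimension $\lceil(n'+1)^{1/b}\rceil$. A nonzero form $f$ has $\mathbb E(-1)^f\in[0,1-2^{1-b}]$. Add a sufficiently large constant number of copies of each form, placed on disjoint coordinates. This gives a linear map $v\mapsto f_v$ with $\mathbb E(-1)^{f_v}\in[0,0.01]$ for all $v\neq0$.

Encode a solution $Y$ by the $2b$-linear form $\sum_{i,j}Y_{ij}f_{e_i}(x)f_{e_j}(x')$. If $Y$ has rank one, its weight is at most $1/4$. If the rank is larger, the form in $x'$ obtained by fixing $x$ is zero only if two fixed, linearly independent forms $f_v,f_{v'}$ both vanish at $x$. This has probability at most $1.03/4$. The weight is then at least $(1-1.03/4)\cdot0.495>1/3$.

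Let $\mathcal D$ be the $\kappa$th tensor power of this code. The lemma follows because minimum weights multiply under tensor products. $\square$

Next we express membership in $\mathcal D$ through conditions that each involve a single evaluation point. Let $D=3p$, and write a point of $(\mathbb F^m)^D$ as

$$a=(x_1,\dots,x_p,\ y_1,\dots,y_p,\ z_1,\dots,z_p).$$

Choose an endomorphism of the space of $p$-linear forms whose kernel is $\mathcal D$. Its matrix defines a $2p$-linear form $\Gamma(y,z)$. Contracting $g(x)\Gamma(y,z)$ along all the pairs $(x_i,y_i)$ gives zero exactly when $g\in\mathcal D$.

Consider $D$-linear maps

$$a\longmapsto\big(G(a),H_1(a),\dots,H_p(a)\big)\in\mathbb F\oplus(\mathbb F^{m\times m})^p. \tag{2}$$

Call all the $y$ and $z$ arguments *idle* for $G$, and call $x_1,y_1,\dots,x_i,y_i$ idle for $H_i$. At the point $a$ we impose the following linear conditions on the value of (2).

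1. A component is zero if one of its idle arguments has first coordinate 0.
2. If all $D$ arguments have first coordinate 1, then
$$x_1^{\mathsf T}H_1y_1=\Gamma(y,z)\,G,\qquad x_i^{\mathsf T}H_iy_i=\operatorname{tr}H_{i-1}\quad(2\le i\le p),\qquad \operatorname{tr}H_p=0.$$

**Lemma 3.2.** *A map (2) that violates a condition somewhere does so at a fraction at least $4^{-D}$ of the points. The maps that satisfy all conditions correspond linearly and bijectively to the forms $g\in\mathcal D$. Under this correspondence, the weight of $G$ is $2^{-2p}$ times the weight of $g$.*

*Proof.* A violation of condition 1 gives a nonzero multilinear form with one argument restricted to a hyperplane. It therefore occurs at a fraction at least $2^{-D-1}$ of the points.

Suppose condition 1 always holds. Each component is then a multilinear map of its other arguments, multiplied by the first coordinates of its idle arguments. Call these smaller maps $g,h_1,\dots,h_p$. Condition 2 asserts multilinear identities among them, at the points where all first coordinates are 1. Vectors with first coordinate 1 span $\mathbb F^m$. A false identity thus fails at one such point, and hence at a fraction at least $2^{-D}$ of such points.

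If all identities hold, then $h_1,\dots,h_p$ are successively determined by $g$, and $\operatorname{tr}h_i$ is the contraction of $g\Gamma$ along the first $i$ pairs. The last identity says that $g\in\mathcal D$. Conversely, each $g\in\mathcal D$ gives a solution in this way. The factor $2^{-2p}$ comes from the idle arguments of $G$. $\square$

**Theorem 3.3.** *For every $C>1$ and $\beta>0$ there are constants $D$ and $\sigma\in(0,1)$ with the following property. A formula of size $n$ determines spaces $V_0,\dots,V_D$ of dimension $O(n^\beta)$ and a distribution $\nu$ of tuples $(e,a_1,\dots,a_D)\in V_0\times\dots\times V_D$. The distribution can be sampled in polynomial time from $O(n^\beta)$ random bits, and $(a_1,\dots,a_D)$ is uniform. Write $E=e\otimes a_1\otimes\dots\otimes a_D$.*

- *If the formula is satisfiable, some nonzero functional $T^\star$ on $V_0\otimes\dots\otimes V_D$ has $\Pr[T^\star(E)=1]\le\sigma/C$.*
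- *Otherwise, every nonzero functional $T$ has $\Pr[T(E)=1]\ge\sigma$.*

*Proof.* Choose $b\ge 2/\beta$, and choose $\kappa$ with $(4/3)^\kappa\ge C$. Let $V_1=\dots=V_D=\mathbb F^m$, and let $V_0$ be the dual of the target space in (2). Functionals on the tensor product are exactly the maps (2).

Given a uniform $a$, choose a uniform linear combination of the conditions imposed at $a$. With probability $2^{-4p-1}$, add the functional that reads $G$. The result is $e$.

Put $\sigma_0=2^{-6p-1}=4^{-D}/2$. By Lemma 3.2, a map that violates a condition has $\Pr[T(E)=1]\ge\sigma_0$. For any other map, this probability is $\sigma_0$ times the weight of the corresponding $g\in\mathcal D$. Take $\sigma=3^{-\kappa}\sigma_0$. $\square$

## 4. A small family of subspaces

**Definition 4.1.** *A frame of width $K$ in a space $M$ is a random linear map $Z:\mathbb F^K\to M$ whose distribution is invariant under composition with invertible maps of $\mathbb F^K$.*

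For $\psi\in(\mathbb F^K)^j$, write $Z\psi=(Z\psi_1,\dots,Z\psi_j)$. All linearly independent tuples $\psi$ give the same distribution $\mu_j$ on $M^j$. For $T\in(M^*)^j$, let $\chi_T(X)=(-1)^{\sum_iT_i(X_i)}$ and $TZ=(T_i\circ Z)_i$. A real function $f$ on $M^j$ has *global* and *local* coefficients

$$\hat f(T)=\mathbb E_{X\sim\mu_j}f(X)\chi_T(X),\qquad \hat f_Z(Y)=\mathbb E_{\psi}f(Z\psi)\chi_Y(\psi).$$

Here $\psi$ is uniform and $Y$ is a $j$-tuple of functionals on $\mathbb F^K$. We seek a frame in $V_0\otimes\dots\otimes V_D$ that uses only $O(\sum_d\dim V_d)$ random bits, and for which every large local coefficient comes from a large global one.

### 4.1. Sums of rank-one matrices

Fix a finite index set $\Xi$ and spaces $U,V$. A *$q$-sum* is a random tuple

$$P=u\otimes a:=\Big(\sum_{s=1}^q u_{\xi s}\otimes a_{\xi s}\Big)_{\xi\in\Xi},$$

where all $u_{\xi s}\in U$ and $a_{\xi s}\in V$ are independent and uniform. For a tuple $B=(B_\xi)$ of functionals on $U\otimes V$, let $\chi_B(P)=(-1)^{\sum_\xi B_\xi(P_\xi)}$. We also regard $B_\xi$ as a linear map $V\to U^*$, and write $Ba=(B_\xi a_{\xi s})_{\xi,s}$. A bilinear form of rank $r$ has bias $2^{-r}$, so

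$$0\le\mathbb E\chi_B(P)\le2^{-q}\qquad(B\ne0). \tag{3}$$

In this subsection $o(1)$ refers to $q\to\infty$, with $\Xi$ and the named constants fixed. All bounds are uniform in the spaces and functions involved.

The sum of two such tuples has many other decompositions. The next lemma quantifies this.

**Lemma 4.2.** *Let $P=u\otimes a$ be a $q_0$-sum and let $P'=u'\otimes a'$ be an independent $q$-sum. For real functions $g(u,a)$ and $h(u',a')$, let $\hat g_u$ be the Fourier transform in $a$, and let $\hat h_{a'}$ be the Fourier transform in $u'$. Then*

$$\big\|\mathbb E[gh\mid P+P']\big\|_2^2\le \mathbb E_{u,a'}\sum_{\varphi,\varphi'}\hat g_u(\varphi)^2\,\hat h_{a'}(\varphi')^2\; 1\big[\varphi_{\xi s}(a'_{\xi t})=\varphi'_{\xi t}(u_{\xi s})\ \ \forall\,\xi,s,t\big]. \tag{4}$$

*Moreover,*

$$\big\|\mathbb E[g\mid P+P']-\mathbb Eg\big\|_2\le2^{1-q/2}\|g\|_2. \tag{5}$$

*Proof.* Let $N=(N_\xi)$ be a tuple of $q_0\times q$ matrices. The transformations

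$$(u,a,u',a')\longmapsto(u,\ a+Na',\ u'+N^{\mathsf T}u,\ a')$$

form a group that preserves both the measure and $P+P'$. Averaging over $N$ is an orthogonal projection whose range contains all functions of $P+P'$. The left side of (4) is therefore at most

$$\mathbb E\ g(u,a)\,g(u,a+Na')\,h(u',a')\,h(u'+N^{\mathsf T}u,a').$$

Expand the two autocorrelations in Fourier series and average over $N$. This gives (4).

For (5), write $g-\mathbb Eg=g_1+g_2$ with $g_1=g-\mathbb E[g\mid u]$. Apply (4) to $g_1$ and $h=1$. Only $\varphi\ne0$ and $\varphi'=0$ contribute, and for these the indicator holds with probability at most $2^{-q}$ over $a'$. Since $\mathbb E[g_2\mid a]=0$, the same argument with $U$ and $V$ exchanged applies to $g_2$. $\square$

We will twice need to recover a linear map from its image under a random restriction. We use the majority argument of Blum, Luby, and Rubinfeld [3].

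**Lemma 4.3.** *Fix $c>0$ and $c_1$. Let $H$ be a vector space, and assign to each $a\in V^{\Xi\times[q]}$ a list $\mathcal L(a)\subseteq H^{\Xi\times[q]}$ of size at most $c_1$. Let $\pi=(\pi_\xi)$ be random linear maps $H\to H'$ with $\Pr[\pi_\xi T=0]\le2^{-q}$ for every $\xi$ and every $T\ne0$. With probability $1-o(1)$, the following holds for all tuples $b=(b_\xi)$ of linear maps $V\to H'$. If*

$$\mathcal E=\{a:\ \pi\varphi=ba\text{ for some }\varphi\in\mathcal L(a)\}$$

*has density at least $c$, then there are linear maps $B_\xi:V\to H$ such that $\pi B=b$, and $Ba\in\mathcal L(a)$ for all but an $o(1)$ fraction of $a\in\mathcal E$.*

*Proof.* For $\xi\in\Xi$ and $r,s\in[q]$, choose $a,a',a''$ uniformly subject to $a_{\xi r}+a'_{\xi s}+a''_{\xi s}=0$. Call this triple *misleading* if some members $\varphi,\varphi',\varphi''$ of its three lists make $\varphi_{\xi r}+\varphi'_{\xi s}+\varphi''_{\xi s}$ a nonzero element of $\ker\pi_\xi$. Summed over $\xi,r,s$, the probability of a misleading triple has expectation at most $|\Xi|q^2c_1^32^{-q}$ over $\pi$. With probability $1-o(1)$ this sum is $o(1)$. Fix such a $\pi$.

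Given $b$, choose a witness $\varphi(a)$ for each $a\in\mathcal E$. If a triple in $\mathcal E^3$ is not misleading, its three witness entries sum to zero, since $b_\xi$ is linear.

Fix $\xi$. The variances of the functions $\Pr[a\in\mathcal E\mid a_{\xi s}]$, for $s\in[q]$, sum to at most 1. Choose an $s$ with variance at most $1/q$. Then $\Pr[a\in\mathcal E\mid a_{\xi s}=v]\ge c/2$ for all but an $o(1)$ fraction of $v\in V$. For these $v$, let $g(v)$ be the random value $\varphi(a)_{\xi s}$, with $a$ uniform in $\mathcal E$ subject to $a_{\xi s}=v$. For the other $v$, let $g(v)=0$. This conditioning multiplies the probability of a triple by at most $(2/c)^3$. The case $r=s$ therefore shows that independent samples satisfy

$$g(v)+g(v')=g(v+v')$$

with probability $1-o(1)$, for uniform $v,v'$.

For a fixed $z\in V$, call $g(v)+g(v+z)$ a vote. Two independent votes agree with probability $1-o(1)$, because $g(v)+g(v')$ and $g(v+z)+g(v'+z)$ both agree with a sample of $g(v+v')$. Let $B_\xi z$ be the value that the vote takes with probability $1-o(1)$. Comparing the three votes formed from samples at $v$, $v+z$, and $v+z+z'$ shows that $B_\xi$ is additive. Applying $\pi_\xi$ to a typical vote gives $\pi_\xi B_\xi=b_\xi$.

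Finally, use the bound summed over $r$. For all but an $o(1)$ fraction of $a\in\mathcal E$, and simultaneously for every $r$, the entry $\varphi(a)_{\xi r}$ equals the vote for $a_{\xi r}$ with probability $1-o(1)$. Thus $\varphi(a)_{\xi r}=B_\xi a_{\xi r}$. Repeat this for each $\xi$. $\square$

**Lemma 4.4.** *For every $\gamma>0$ there is $\gamma'>0$ such that the following holds for large $q$. Let $P,P'$ be independent $q$-sums, and let $f,g,g'$ take values in $[-1,1]$. If $|\mathbb E f(P+P')g(P)g'(P')|\ge\gamma$, then $|\mathbb E (f\chi_B)(P+P')|\ge\gamma'$ for some $B$.*

*Proof.* Let $h(P')=\mathbb E_Pf(P+P')g(P)$. Then $\mathbb Efgh=\mathbb Eh^2\ge\gamma^2$, so the right side of (4) is at least $\gamma^4$. Set $\tau=\gamma^8/16$ and

$$\mathcal L(a')=\{\varphi':\hat h_{a'}(\varphi')^2\ge\tau\},\qquad \pi_\xi T=(T(u_{\xi s}))_{s\le q}\quad(T\in U^*).$$

The lists have size at most $1/\tau$, and $\pi$ satisfies the hypothesis of Lemma 4.3. The indicator in (4) says that $\pi\varphi'=ba'$, where $b_\xi v=(\varphi_{\xi s}(v))_s$.

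We first bound the contribution of the $\varphi'$ outside the lists. Group them by the value of $\pi\varphi'$, giving each the mass $\hat h_{a'}(\varphi')^2$. Two distinct ones fall in the same group with probability at most $2^{-q}$ over $u$. The expected sum of the squared group masses is therefore at most $\tau+2^{-q}$. Each $\varphi$ matches only one group, so the contribution is at most $\sqrt{\tau+2^{-q}}\le\gamma^4/2$.

Consequently, for a fraction at least $\gamma^4/4$ of the $u$, some $\varphi$ matches a list member for a fraction at least $\gamma^4/4$ of the $a'$. Lemma 4.3 gives a $B$ with $Ba'\in\mathcal L(a')$ for a fraction at least $\gamma^4/5$ of the $a'$. Put $\tilde f=f\chi_B$, $\tilde g=g\chi_B$, and

$$\zeta(a')=\hat h_{a'}(Ba')=\mathbb E[\tilde f(P+P')\tilde g(P)\mid a'].$$

We have $\mathbb E\zeta^2\ge\tau\gamma^4/5$.

We claim that $\zeta$ is nearly constant. Let $\zeta_0=\zeta-\mathbb E\zeta$, so that $\|\zeta_0\|_2^2=\mathbb E\tilde f\tilde g\zeta_0$. Apply (4) with $P$ and $P'$ exchanged, to the functions $\zeta_0$ and $\tilde g$. The spectrum of $\zeta_0$ does not depend on $u'$ and is supported on nonzero frequencies $\varphi$. If the frequency of $\tilde g$ is nonzero, the indicator holds with probability at most $2^{-q}$ over $u'$. If that frequency is zero, the indicator requires a nonzero entry of $\varphi$ to vanish on $q$ entries of $a$, which has probability $2^{-q}$. Hence $\|\zeta_0\|_2=o(1)$.

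It follows that $(\mathbb E\zeta)^2\ge\tau\gamma^4/5-o(1)$. By (5), $\mathbb E\zeta=\mathbb E\tilde f\cdot\mathbb E\tilde g+o(1)$, which proves the lemma. $\square$

From now on, $\Xi=\mathbb F^j\setminus\{0\}$. For $x,y,z\in\mathbb F^j$, let $R_{xyz}$ be independent sums of $q$ uniform terms $u\otimes a$. Define four tuples by

$$P^1_\xi=\sum_{x=\xi}R_{xyz},\quad P^2_\xi=\sum_{y=\xi}R_{xyz},\quad P^3_\xi=\sum_{z=\xi}R_{xyz},\quad P^4_\xi=\sum_{x+y+z=\xi}R_{xyz}. \tag{6}$$

**Lemma 4.5.** *For every $j$ and $\gamma>0$ there is $\gamma'>0$ such that the following holds for large $q$. If $|f|\le1$ and $\mathbb E\prod_{i=1}^4f(P^i)\ge\gamma$, then $|\mathbb E(f\chi_B)(P^1)|\ge\gamma'$ for some $B$.*

*Proof.* Let $P=(R_{\xi\xi0})_\xi$ and $P'=(R_{\xi0\xi})_\xi$, and write $P^1=Q+P+P'$. The tuple $P^2$ does not involve $P'$, the tuple $P^3$ does not involve $P$, and $P^4$ involves neither. Thus, for a set of $Q$ of probability at least $\gamma/2$, Lemma 4.4 applies to $f(Q+\cdot)$ with parameter $\gamma/2$. For these $Q$ we obtain $B_Q$ with

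$$\big|\mathbb E_{P,P'}(f\chi_{B_Q})(Q+P+P')\big|\ge c,$$

where $c>0$ is a constant. It remains to remove the dependence on $Q$.

Let $\epsilon_B(Q)$ be the sign of this expectation when $B_Q=B$, and zero otherwise. Put $p_B=\Pr[\epsilon_B\ne0]$ and $t_B=\mathbb E[\epsilon_B\mid Q+P]$. Then $\sum_B|t_B|\le1$ pointwise. By Cauchy–Schwarz, (3) applied to $P'$, and (5),

$$(\gamma c/2)^2\le\Big\|\sum_Bt_B\,\chi_B(P^1)\Big\|_2^2\le\sum_B\|t_B\|_2^2+2^{-q}\le\sum_Bp_B^2+5\cdot2^{-q}.$$

Some $B$ therefore has $p_B\ge(\gamma c/2)^2-o(1)$. For this $B$ we have $\mathbb E[\epsilon_B\cdot(f\chi_B)(P^1)]\ge cp_B$. One more application of (5) gives $|\mathbb E(f\chi_B)(P^1)|\ge c-o(1)$. $\square$

### 4.2. Iterating the construction

Let $M_d=V_0\otimes\dots\otimes V_d$. We define a frame $Z_d$ of width $K_d$ in $M_d$, where $K_{d-1}\ge2^{K_d}$. Let $Z_0$ be a uniform linear map. For $d\ge1$, assign distinct standard basis vectors $\mathbf b_s\in\mathbb F^{K_{d-1}}$ to the elements $s\in\mathbb F^{K_d}$. Choose independent uniform vectors $a^d_s\in V_d$, and put

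$$Z_d(\psi)=\sum_{s\in\mathbb F^{K_d}}\langle\psi,s\rangle\;u_s\otimes a^d_s,\qquad u_s=Z_{d-1}(\mathbf b_s). \tag{7}$$

The pairs $(u_s,a^d_s)$ are exchangeable, and an invertible map of $\mathbb F^{K_d}$ only permutes them. Hence $Z_d$ is a frame.

From here on, a quantity associated with $Z_d$ is $o(1)$ if it becomes arbitrarily small when we take $K_d$ large, then $K_{d-1}$ large in terms of $K_d$, and so on down to $K_0$. These choices may depend on the named constants. They may not depend on the spaces, functions, or functionals.

**Definition 4.6.** *We call $Z=Z_d$ faithful if the following hold for large widths.*

1. *Every nonzero $T\in M_d^*$ has $\Pr[TZ=0]=o(1)$.*
2. *For fixed $j$ and $\tau>0$, and every $f:M_d^j\to[-1,1]$, the list $\mathcal L=\{T:|\hat f(T)|\ge\tau\}$ has at most $4/\tau^2$ members. With probability $1-o(1)$,*
$$|\hat f_Z(TZ)-\hat f(T)|\le\tau\ \text{ for all }T\in\mathcal L,\qquad |\hat f_Z(Y)|\le2\tau\ \text{ for all }Y\notin\mathcal LZ.$$

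We use the seminorm given by

$$\|f\|_{\rm loc}^4=\mathbb E_Z\sum_Y\hat f_Z(Y)^4=\mathbb E\,f(Z\psi^1)f(Z\psi^2)f(Z\psi^3)f(Z(\psi^1+\psi^2+\psi^3)). \tag{8}$$

**Claim 4.7.** *Suppose $Z_d$ has property 1. Suppose also that, for every fixed $j$ and $\gamma>0$, each $f:M_d^j\to[-1,1]$ can be written as $\sum_{T\in\mathcal T}c_T\chi_T+f'$, where $|c_T|\le1$, $|\mathcal T|$ is bounded in terms of $j$ and $\gamma$, and $\|f'\|_{\rm loc}\le\gamma+o(1)$. Then $Z_d$ is faithful.*

*Proof.* Put $c_T=0$ outside $\mathcal T$. We have $\mathbb E_Z\max_Y|\hat f'_Z(Y)|\le\gamma+o(1)$. Also $\hat f(T)=\mathbb E_Z\hat f_Z(TZ)+o(1)$, since a uniform $\psi$ is linearly independent with probability $1-o(1)$. Property 1 now gives $|\hat f(T)-c_T|\le\gamma+o(1)$ for every $T$.

With probability $1-\sqrt\gamma-o(1)$, the map $T\mapsto TZ$ is injective on $\mathcal T$ and all local coefficients of $f'$ have absolute value at most $\sqrt\gamma$. If $\gamma$ is small in terms of $\tau$, then $\mathcal L\subseteq\mathcal T$ and both inequalities in property 2 hold on this event. On the same event, the members of $\mathcal L$ give distinct local coefficients of absolute value at least $\tau/2$. Parseval's identity then bounds $|\mathcal L|$. Since $\gamma$ is arbitrary, the failure probability is $o(1)$. $\square$

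For $d\ge1$, a tuple $\psi\in(\mathbb F^{K_d})^j$ groups the terms of (7) into *pieces*

$$P_\xi=\sum_{s:\ (\langle\psi_i,s\rangle)_i=\xi}u_s\otimes a^d_s\qquad(\xi\in\Xi),$$

and $Z_d\psi_i=\sum_\xi\xi_iP_\xi$. Every function on $M_d^j$ is thus a function of the pieces. We extend (8) to all functions of the pieces by viewing them as functions of $\psi$ for fixed $(u_s,a_s^d)_s$. Plain expectations of such functions are taken with $\psi$ linearly independent. The functions $\chi_B$, for $B\in(M_d^*)^\Xi$, are defined as in section 4.1.

**Lemma 4.8.** *Suppose $Z_{d-1}$ is faithful, and fix $j$.*

(a) *If $B\neq0$, then $\mathbb E\chi_B=o(1)$.*

(b) *For every $\gamma>0$ there is $c=c(j,\gamma)>0$ such that, for large widths, every function $f$ of the pieces with $|f|\le1$ and $\|f\|_{\rm loc}^4\ge\gamma$ has $|\mathbb Ef\chi_B|\ge c$ for some $B$.*

*Proof.* Write $Z'=Z_{d-1}$ and $U=\mathbb F^{K_{d-1}}$. By invariance, we may replace the vectors $\mathbf b_s$ in (7) by independent uniform vectors of $U$, changing the distribution by $o(1)$. Conditional on $Z'$, the pieces are then images under $Z'\otimes\mathrm{id}$ of the sums studied in section 4.1.

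For (a), choose $\xi$ and $v\in V_d$ with $B_\xi v\ne0$. By property 1, this functional remains nonzero after composition with $Z'$, with probability $1-o(1)$. Now apply (3).

For (b), the $3j$ vectors in (8) are linearly independent with probability $1-o(1)$. In that case the four tuples of pieces have the form (6), with $q=2^{K_d-3j}$. Apply Lemma 4.5 conditionally on $Z'$. With probability at least $\gamma/3$ over $Z'$, it gives linear maps $b_\xi:V_d\to U^*$ with

$$\big|\mathbb E_a\,\widehat{(f^a)}_{Z'}(ba)\big|\ge\gamma', \tag{9}$$

where $\gamma'>0$ depends only on $j$ and $\gamma$. Here $f^a(u)=f(u\otimes a)$ is a function of $|\Xi|2^{K_d-j}$ elements of $M_{d-1}$.

Let $\tau=\gamma'/10$, and let $\mathcal L(a)$ be the list of $f^a$ in property 2. The number of arguments of $f^a$ is fixed before $K_{d-1}$ is chosen. Hence, with probability $1-o(1)$ over $Z'$, the inequalities in property 2 hold for all but an $o(1)$ fraction of the $a$. By property 1, we may also assume that $\pi_\xi T=TZ'$ satisfies the hypothesis of Lemma 4.3 with $q=2^{K_d-j}$. Fix a $Z'$ for which these inequalities, the conclusion of Lemma 4.3, and (9) all hold.

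Let $\mathcal E$ be the set in Lemma 4.3. For almost all $a\notin\mathcal E$, the coefficient in (9) has absolute value at most $2\tau$. So $\mathcal E$ has density at least $\gamma'/2$, and we obtain $B$ with $\pi B=b$. For almost all $a\in\mathcal E$, we have $Ba\in\mathcal L(a)$, so $\widehat{f^a}(Ba)$ is within $\tau$ of the coefficient in (9). For $a\notin\mathcal E$, we have $Ba\notin\mathcal L(a)$, so $|\widehat{f^a}(Ba)|<\tau$. Therefore

$$|\mathbb Ef\chi_B|=|\mathbb E_a\widehat{f^a}(Ba)|\ge\gamma'-3\tau-o(1)\ge\gamma'/2.\qquad\square$$

**Theorem 4.9.** *For every fixed $d$, the frame $Z_d$ is faithful.*

*Proof.* We verify the hypotheses of Claim 4.7 by induction. For $d=0$, a nonzero functional has $\Pr[TZ_0=0]=2^{-K_0}$, and $\mu_j$ is uniform. Let $\mathcal T$ consist of the frequencies whose ordinary Fourier coefficients have absolute value at least $\gamma^2$. The remainder has $\|f'\|_{\rm loc}^4=\sum_T\hat f'(T)^4+o(1)\le\gamma^4+o(1)$.

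Let $d\ge1$. For a uniform $\psi$ we have $\Pr[TZ_d=0]=\mathbb E\chi_T(Z_d\psi)$. Property 1 thus follows from Lemma 4.8(a).

To decompose $f$, maintain a subspace $\mathcal B\subseteq(M_d^*)^\Xi$, initially zero. Let $f_{\mathcal B}$ be the conditional expectation of $f$ given all $\chi_B$ with $B\in\mathcal B$. If $\|f-f_{\mathcal B}\|_{\rm loc}>\gamma$, apply Lemma 4.8(b) to $(f-f_{\mathcal B})/2$ and adjoin the resulting $B$. This increases $\|f_{\mathcal B}\|_2^2$ by a positive amount depending only on $j$ and $\gamma$. The process therefore stops with $|\mathcal B|$ bounded. Fourier expansion in a basis of $\mathcal B$ gives $f_{\mathcal B}=\sum_{B\in\mathcal B}c_B\chi_B$ with $|c_B|\le1$.

Put $B_0=0$. If $\xi\mapsto B_\xi$ is linear, then $\chi_B=\chi_T$ for some $T\in(M_d^*)^j$. Otherwise, some functional $B_x+B_y+B_z+B_{x+y+z}$ is nonzero. By (6), $\|\chi_B\|_{\rm loc}^4$ is then, up to $o(1)$, the expectation of a nontrivial character of the pieces of a $3j$-tuple. This is $o(1)$ by Lemma 4.8(a). Moving these boundedly many terms into the remainder gives the required decomposition. $\square$

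## 5. The reduction

Take $V_0,\dots,V_D$ and $\nu$ from Theorem 3.3. Write $M=M_D$, $Z=Z_D$, and $K=K_D$.

### 5.1. Adding noise

So far the frame does not use $\nu$. We now perturb it by tensors drawn from $\nu$ without changing its distribution. For $s\in\mathbb F^K$, set $s_D=s$ and $s_{d-1}=\mathbf b_{s_d}$, and let $a(s)=(a^1_{s_1},\dots,a^D_{s_D})$. Each map $s\mapsto s_d$ is injective, so the tuples $a(s)$ are independent and uniform.

**Claim 5.1.** *Adding the map $\psi\mapsto\langle\psi,s_0\rangle e$ to $Z_0$ adds the map $\psi\mapsto\langle\psi,s\rangle\, e\otimes a^1_{s_1}\otimes\dots\otimes a^D_{s_D}$ to $Z$.*

*Proof.* Suppose $Z_{d-1}$ changes by $\langle\cdot,s_{d-1}\rangle E$. Among the vectors $u_s$ in (7), only $u_{s_d}$ changes, and it changes by $E$. Hence $Z_d$ changes by $\langle\cdot,s_d\rangle E\otimes a^d_{s_d}$. $\square$

A *noise step* chooses a uniform $s$, samples $e$ from $\nu$ conditioned on $a(s)$, and makes the change in Claim 5.1. Let $\tilde Z$ result from $t$ such steps, independent given the vectors $a^d_s$. Since $Z_0$ is uniform, the modified map $\tilde Z_0$ is uniform and independent of those vectors and of the noise choices. In particular, $\tilde Z$ has the same distribution as $Z$.

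Let $X$ and $\tilde X$ be the images of the first $j$ standard basis vectors under $Z$ and $\tilde Z$. Let $\mathcal N_j(X)$ be the conditional distribution of $\tilde X$ given $X$. This transition rule preserves $\mu_j$.

**Lemma 5.2.** *If the formula is satisfiable, then $T^\star$ takes the same values on $X$ and $\tilde X$ with probability at least $1-t\sigma/C$. If it is unsatisfiable, then for every $g:M^j\to[0,1]$, the function $f(X)=\mathbb E[g(\tilde X)\mid X]$ satisfies*

$$|\hat f(T)|\le(1-\sigma)^t+o(1)\qquad\text{for all }T\ne0.$$

*Proof.* The tensor added in each step is distributed as $E$ in Theorem 3.3. A union bound gives the first statement.

For the second, write $\hat f(T)=\mathbb E\,g(\tilde X)\chi_T(\tilde X)\chi_T(X+\tilde X)$. Condition on $\tilde Z_0$ and all the vectors $a^d_s$. This determines $\tilde X$. The conditional expectation of the last factor is $\lambda^t$, where $\lambda$ is its conditional expectation for one step.

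The quantity $\lambda$ is an average of $2^K$ independent variables in $[-1,1]$, one for each $s$. Its variance is therefore at most $2^{-K}$. In one step, the first $j$ coordinates of $s$ are uniform and independent of $E$. Hence

$$\mathbb E\lambda=\Pr[T_1(E)=\dots=T_j(E)=0]\in[0,1-\sigma].$$

It follows that $|\hat f(T)|\le\mathbb E|\lambda|^t\le(1-\sigma)^t+t\,2^{-K/2}$. $\square$

### 5.2. The graph

Given $\varepsilon,\beta,\delta_0\in(0,1)$, choose constants in the following order.

1. Let $\eta=\varepsilon/7$ and $J=\lceil1/\eta\rceil$. Take $\theta,r,\ell_0$ from Theorem 2.4.
2. Choose $\ell\ge\ell_0$ with $3(J+1)2^{-\ell}<\min(\theta/2,\eta,\delta_0)$.
3. Let $\tau=\theta\,2^{-r(\ell+J)}/8$ and $C=2^{\ell+J}(1+\ln(2/\tau))/\eta$.
4. Obtain $D$ and $\sigma$ from Theorem 3.3, and let $t=\lceil\ln(2/\tau)/\sigma\rceil$. Then $(1-\sigma)^t\le\tau/2$ and $t\sigma/C\le\eta\,2^{-(\ell+J)}$.
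5. Choose the widths $K_D,\dots,K_0$ sufficiently large.

Let $\Omega$ be the uniform sample space defining $Z$. The widths are constants, so $|\Omega|=2^{O(n^\beta)}$. The graph has levels $j=\ell,\dots,\ell+J$, and level $j$ consists of $2^j$ copies of $\Omega$. A vertex on level $j$ is labeled by the images of the first $j$ standard basis vectors under its map $Z$. A uniform vertex on that level thus has a label distributed as $\mu_j$.

To join levels $j+1$ and $j$, sample $L\sim\mu_{j+1}$. Form $X$ by taking $j$ linear combinations of the entries of $L$, with a uniform coefficient matrix of rank $j$. Then sample $\tilde X\sim\mathcal N_j(X)$. For each value of $(L,\tilde X)$, spread the weight

$$\tfrac13\,2^{j+1}|\Omega|\cdot\Pr[(L,\tilde X)]$$

evenly over the pairs of vertices with these labels. Each vertex on level $j+1$ receives degree $1/3$, and each vertex on level $j$ receives degree $2/3$. On each of the two extreme levels, add a uniformly weighted complete graph to bring all degrees to 1.

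Let $\mathcal V$ be the vertex set, let $h=(J+1)|\Omega|$, and let $\delta=h/|\mathcal V|$. Then $\delta$ is a constant smaller than $\delta_0/3$. The graph and its rational weights can be computed by enumeration in time $2^{O(n^\beta)}$.

**Lemma 5.3.** *If the formula is satisfiable, some set $S$ of $h$ vertices has $w(S)\ge(1/3-\varepsilon)h$.*

*Proof.* Take the vertices whose labels are annihilated by $T^\star$. By faithfulness, $T^\star Z\neq0$ with probability $1-o(1)$. By invariance, it is then a uniform nonzero functional. Our set therefore has density $2^{-j}+o(1)$ on level $j$, and size $(1+o(1))h$.

If $T^\star$ annihilates $L$, it annihilates $X$. By Lemma 5.2, the weight inside our set between levels $j+1$ and $j$ is at least

$$\tfrac13\,2^{j+1}|\Omega|\,\big(2^{-j-1}-t\sigma/C-o(1)\big)\ge\tfrac13(1-\eta-o(1))|\Omega|.$$

Summing over the $J$ pairs of levels gives at least $(1/3-\eta)h$. Adding or removing $o(h)$ vertices makes the size exactly $h$ and changes the weight by $o(h)$. $\square$

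**Lemma 5.4.** *If the formula is unsatisfiable, every set $S$ of at most $3h$ vertices has $w(S)\le|S|/6+\varepsilon h$.*

*Proof.* Let $g_j(X)$ be the fraction of the level-$j$ vertices with label $X$ that belong to $S$. Its mean $\rho_j$ is the density of $S$ on that level, and

$$\rho_j\le3(J+1)2^{-\ell}<\min(\theta/2,\eta).$$

Fix $j<\ell+J$ and put $f(X)=\mathbb E[g_j(\tilde X)\mid X]$. By Lemma 5.2, $|\hat f(T)|<\tau$ for all $T\ne0$. By Theorem 4.9, with probability $1-o(1)$ we have $\hat f_Z(0)\le\rho_j+2\tau$ and $|\hat f_Z(Y)|\le2\tau$ for all $Y\ne0$. For such a $Z$ and every $R\subseteq\mathbb F^K$ of codimension at most $r$,

$$\mathbb E_{\psi\in R^j}f(Z\psi)=\sum_{Y\in(R^\perp)^j}\hat f_Z(Y)\le\rho_j+2^{rj}\cdot2\tau\le\tfrac34\theta.$$

Define $F_Z$ on $\mathrm{Gr}_j$ by averaging $f(Z\psi)$ over the ordered bases $\psi$ of each subspace. Define $H_Z$ on $\mathrm{Gr}_{j+1}$ from $g_{j+1}$ in the same way. Linearly dependent tuples form an $o(1)$ fraction of $R^j$, so $F_Z$ satisfies the hypothesis of Theorem 2.4. By invariance of the frame,

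$$\mathbb E\,g_{j+1}(L)g_j(\tilde X)=\mathbb E_Z\,\mathbb E_{W\subset W^+}H_Z(W^+)F_Z(W)\le(\tfrac12+\eta)\rho_{j+1}+\eta\rho_j+o(1),$$

where $(W^+,W)$ is a uniform incident pair in $\mathrm{Gr}_{j+1}\times\mathrm{Gr}_j$.

Multiply by $2^{j+1}|\Omega|/3$ and sum over $j$. The edges between levels contribute at most $(1/6+\eta)|S|+o(h)$ to $w(S)$. The two complete graphs contribute at most $\eta|S|$. The total is at most $|S|/6+7\eta h$. $\square$

Since $\Phi(S)=1-2w(S)/|S|$, the two lemmas, applied with $\varepsilon/2$, give the following.

**Theorem 5.5.** *For all $\varepsilon,\beta,\delta_0>0$ there are a constant $\delta\in(0,\delta_0)$ and a deterministic reduction, running in time $2^{O(n^\beta)}$, from 3SAT formulas of size $n$ to regular weighted graphs with the following properties.*

- *If the formula is satisfiable, some set containing a $\delta$ fraction of the vertices has expansion at most $1/3+\varepsilon$.*
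- *Otherwise, every set of that size has expansion at least $2/3-\varepsilon$.*

### 5.3. From expansion to cuts

As in [12], we keep the graph and set $k=h+1$. Because our lower bound on expansion is not close to 1, the analysis must also count the edges between small parts.

**Theorem 5.6.** *Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, for every $\varepsilon'>0$, neither the $k$-cut problem nor the Steiner $k$-cut problem on weighted graphs has a deterministic $(5/4-\varepsilon')$-approximation running in polynomial or quasi-polynomial time.*

*Proof.* Use the graph of section 5.2. If the formula is satisfiable, Lemma 5.3 and (1) give a $k$-cut of weight at most $(2/3+\varepsilon)h$.

Suppose the formula is unsatisfiable, and consider any partition into $k$ parts. Order the parts by increasing size. Let $A$ be the union of the first $i$ parts, where $i$ is as large as possible subject to $|A|\le3h$. Since $|\mathcal V|>3h$, we have $i<k$. Let $A'$ be the union of those first $i$ parts that are not singletons. Then $|A'|\le2(|A|-i)$.

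The edges touching $A$ have weight $|A|-w(A)$, and those among them that are not cut lie inside $A'$. By Lemma 5.4, the cut has weight at least

$$|A|-w(A)-w(A')\ \ge\ \tfrac12|A|+\tfrac13i-2\varepsilon h.$$

If $|A|\ge2h$, this is at least $(1-2\varepsilon)h$. Otherwise, every remaining part has more than $h$ vertices, so $k-i<1/\delta$. Since $|A|\ge i$, in either case the cut has weight at least

$$(\tfrac56-2\varepsilon)h-1/\delta.$$

The last term is negligible for large formulas. Taking $\varepsilon$ small makes the ratio between the two cases exceed $5/4-\varepsilon'$. An algorithm with that approximation ratio and running time $2^{O(\log^cN)}$ on inputs of length $N$ would decide 3SAT in time $2^{O(n^{c\beta})}$, for every $\beta>0$. Finally, $k$-cut is the case of Steiner $k$-cut in which every vertex is a terminal. $\square$

## 6. Conclusions

Assuming $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$, the approximation thresholds of $k$-cut and Steiner $k$-cut lie between $5/4$ and $2$. The lower bound uses neither the Unique Games Conjecture nor an unproved hypothesis about expansion. Three questions remain.

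- Is the factor $5/4$ NP-hard? Our widths grow at least as a tower of height $D$, so the number of tensor factors cannot grow quickly enough to give a polynomial-time reduction.
- Can the lower bound be raised above $1.2787$? This would show that $k$-cut is harder to approximate than multiway cut.
- Can the pair $(1/3,2/3)$ in Theorem 5.5 be replaced by $(\varepsilon,1-\varepsilon)$ under the same assumption? This would show that the factor 2 of [7, 15] is optimal.
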